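# How Many Multi-Class SVMs Must Be Combined to Rank the Categories?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-class support vector machine (M-SVM) trained with a hinge loss retains only part of the information carried by the class posterior probabilities. Combining several machines has been proposed as a way to recover more. We determine, up to a logarithmic factor, how many must be combined to rank $Q$ categories. If the cost of a ranking increases at $r$ positions, then $r$ machines suffice for Fisher consistency and $\Omega(r/\ln Q)$ are necessary. The lower bound covers all ensembles of machines of the Weston–Watkins, Crammer–Singer and Lee–Lin–Wahba types, whatever their margins, weights and numbers of slack variables, and whatever the combiner. In particular, such ensembles need $\Omega(Q^2/\ln Q)$ real-valued outputs to produce order-preserving probability estimates, so that the one-versus-one decomposition is nearly optimal.

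**Keywords:** Ensemble methods, M-SVMs, Fisher consistency, Ranking.

## 1 Introduction

With two categories, the sign of an SVM is asymptotically enough to order the class posterior probabilities. The situation is different with more categories. The machines of Weston and Watkins (WW) [17] and Crammer and Singer (CS) [1] can miss the most probable category [14, 18], and the machine of Lee, Lin and Wahba (LLW) [11] finds it without ordering the others. Since these models retain different information, Guermeur [7] proposed to combine them in order to estimate the posterior probabilities, and bounded the capacity of his combiners. This raises the question of how many machines are needed for the required information to be present at all.

The existing theory treats one machine at a time. The WW machine computes an ordered partition of the categories [16]. The CS machine has been studied with margins equal to the costs [4, 12]. Specially designed piecewise linear losses are consistent for top-$n$ classification [5] and, with $Q$ outputs, for every finite decision problem [6]. The general lower bounds available concern the number of outputs and never exceed $Q-1$ [13], so they cannot rule out even a single M-SVM. We prove that a complete ranking requires a nearly linear number of M-SVMs, hence a nearly quadratic number of outputs. For every cost based on the rank of the true category, our upper and lower bounds match up to a logarithmic factor.

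Section 2 specifies the machines. Section 3 constructs consistent ensembles and bounds their size from below. Section 4 applies the result to the estimation of the posterior probabilities, and Section 5 lists the questions left open.

## 2 Hinge loss multi-class SVMs

Let $\mathcal Y=[\![1,Q]\!]$ with $Q\ge2$, and let $U_Q$ be the probability simplex of $\mathbb R^Q$. We write $e_y$ for the canonical basis vectors, $\mathbf 1_A$ for the indicator vector of $A\subset\mathcal Y$, and $\mathbf 1$ for $\mathbf 1_{\mathcal Y}$. An M-SVM takes its values in $V=\{v\in\mathbb R^Q:\sum_kv_k=0\}$. Once its slack variables are eliminated, it is described by a loss $\ell=(\ell_y)_{y\in\mathcal Y}$, where $\ell_y(v)$ is the price of the output $v$ on an example of category $y$. The terms "relative" and "absolute" below come from [3].

**Definition 1 (hinge M-SVM).** An M-SVM is *relative* if every $\ell_y$ is a finite linear combination, with positive weights, of functions
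$$v\mapsto\max_{k\in K}\,(c_k+v_k-v_y),\qquad y\in K\subset\mathcal Y,\quad c_y=0 .$$
It is *absolute* if every $\ell_y$ is a finite linear combination, with positive weights, of functions $v\mapsto(c\pm v_k)_+$. A *hinge M-SVM* is a machine of either kind.

Each term corresponds to one slack variable. The number of terms, the weights, the sets $K$ and the real margins are arbitrary and may depend on $y$. Table 1 gives examples.

| M-SVM | $\ell_y(v)$ | Kind |
|---|---|---|
| WW | $\sum_{k\ne y}(1+v_k-v_y)_+$ | relative |
| CS | $\max_{k\ne y}(1+v_k-v_y)_+$ | relative |
| CS with margins $c$ [15] | $\max_k(c_{yk}+v_k-v_y)$, where $c_{yy}=0$ | relative |
| Binary SVMs on disjoint pairs $\{y,y'\}$ | $(1+v_{y'}-v_y)_+$ | relative |
| LLW | $\sum_{k\ne y}\big(\frac1{Q-1}+v_k\big)_+$ | absolute |

**Table 1.** Examples of hinge M-SVMs

For $p\in\mathbb R_+^Q$, let
$$\Gamma(p)=\operatorname*{argmin}_{v\in V}\ \langle p,\ell(v)\rangle .$$
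This is a nonempty polyhedron, unchanged by positive rescaling of $p$. When $p$ is the vector of posterior probabilities at a description $x$, it is the set of ideal outputs of the machine at $x$. We shall use the classical perturbation argument of linear programming.

**Lemma 1.** *Let $p$ have positive coordinates and let $t\in\mathbb R^Q$. For all small enough $\epsilon>0$, $\Gamma(p+\epsilon t)$ is the set of minimizers of $\langle t,\ell\rangle$ over $\Gamma(p)$.*

*Proof.* The set $\ell(V)+\mathbb R_+^Q$ is a polyhedron contained in $\mathbb R_+^Q$. A linear form with positive coefficients attains its minimum there exactly on the convex hull of the optimal vertices, and this face is contained in $\ell(V)$. There are finitely many vertices. For small $\epsilon$, those optimal for $p+\epsilon t$ are therefore those that minimize $t$ among the vertices optimal for $p$. ∎

## 3 Consistent ensembles

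We consider $N$ hinge M-SVMs trained separately, with losses $\ell^{(j)}$ and sets of minimizers $\Gamma^{(j)}(p)$. No restriction is put on the combiner. We first construct the machines needed for the upper bound, and then bound the size of the consistent ensembles.

### 3.1 Decision problems and choice of the margins

A *decision problem* is a finite family of cost vectors $L_d\in\mathbb R^Q$. The decision $d$ is *optimal* for $p$ if it minimizes $\langle p,L_d\rangle$. We denote by $P$ the convex hull of the $L_d$.

**Definition 2 (consistent ensemble).** An ensemble is *Fisher consistent* for a decision problem if there is a map $g$ on $V^N$ such that, for every $p\in U_Q$, the decision $g(v^{(1)},\dots,v^{(N)})$ is optimal for $p$ whenever $v^{(j)}\in\Gamma^{(j)}(p)$ for all $j$.

**Definition 3 (ranking problem).** Let $0=w_1\le\dots\le w_Q$. The decisions are the permutations $\pi$ of $\mathcal Y$, with $L_\pi=(w_{\pi(y)})_{y\in\mathcal Y}$. The *jumps* of the problem are the elements of $I=\{n:w_n<w_{n+1}\}$.

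Top-$n$ classification has one jump. The discounted cumulative gain truncated at position $r<Q$ has $r$ jumps, and the mean rank and the reciprocal rank have $Q-1$. We can write
$$L_\pi=\sum_{n\in I}(w_{n+1}-w_n)\,\mathbf 1_{\{y:\,\pi(y)>n\}}.$$
For any $t\in\mathbb R^Q$, sorting $t$ in decreasing order minimizes its inner product with all these terms at once. Hence $\pi$ is optimal for $p$ if and only if, for each $n\in I$, its first $n$ positions hold $n$ most probable categories. Comparing support functions also gives the Minkowski decomposition
$$P=\sum_{n\in I}(w_{n+1}-w_n)P_n,\qquad P_n=\Big\{\xi\in[0,1]^Q:\sum_y\xi_y=Q-n\Big\}.\tag{1}$$

The following proposition tells when one CS machine is enough. The polytopes that it involves are real versions of the alcoved polytopes of Lam and Postnikov [10]. The necessity proof starts from the link between the CS loss and transportation problems noted in [12].

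**Proposition 1.** *Suppose that all the $L_d$ have the same sum of coordinates and that $P$ has dimension $Q-1$. There are margins making a single CS machine Fisher consistent if and only if, for some cyclic order on $\mathcal Y$, $P$ is defined in its hyperplane by upper bounds on sums of coordinates over cyclic intervals. In that case, the margins and a map $\xi:V\to P$ can be chosen so that, for all $p\in U_Q$ and $v\in V$,*
$$\langle p,\xi(v)\rangle-\min_P\langle p,\cdot\rangle\ \le\ \langle p,\ell(v)\rangle-\min_V\langle p,\ell\rangle.\tag{2}$$

*Proof. Sufficiency.* Number the categories along the cyclic order, modulo $Q$. Translate $P$ so that each coordinate has minimum $0$ on it, which does not affect (2). Let $\mu$ be the common mean of the coordinates of its points, and set
$$W=\{v\in\mathbb R^Q:(\mu+v_{y+1}-v_y)_y\in P\},\qquad\beta_{jk}=\max_{v\in W}(v_k-v_j).$$
Sums over intervals telescope, so $W$ is defined by the inequalities $v_k-v_j\le\beta_{jk}$. Moreover, $\beta_{jj}=0$ and $\beta_{jl}\le\beta_{jk}+\beta_{kl}$. It follows that the vector $\hat v$ given by $\hat v_j=\max_k(v_k-\beta_{jk})$ lies in $W$, dominates $v$, and equals $v$ when $v\in W$.

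Take $c_{yk}=\mu-\beta_{y+1,k}$. Then $c_{yy}$ is the minimum of the $y$th coordinate on $P$, which is $0$, and
$$\ell_y(v)=\mu+\hat v_{y+1}-v_y\ \ge\ \mu+\hat v_{y+1}-\hat v_y=:\xi_y(v).$$
Thus $\xi(v)\in P$ and $\ell(W)=P$. Since $\ell$ is invariant under the addition of multiples of $\mathbf 1$, the two minima in (2) are equal, and (2) follows. To decide, write $\xi(v)$ as a convex combination of the $L_d$ and select a decision with positive coefficient.

*Necessity.* At a point of $\Gamma(\mathbf 1)$, there are subgradients of the $\ell_y$ that sum to zero. They provide a doubly stochastic matrix supported by the pairs $(y,k)$ attaining the maxima. By Birkhoff's theorem, there is a permutation $\sigma$ such that all the pairs $(y,\sigma(y))$ attain them. For every $v$, we have $\sum_y\ell_y(v)\ge\sum_yc_{y\sigma(y)}$, with equality exactly when these pairs attain the maxima. Hence $\Gamma(\mathbf 1)$ is defined by upper bounds on differences $v_k-v_j$, and on this set
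$$\ell_y(v)=c_{y\sigma(y)}+v_{\sigma(y)}-v_y .$$
Since $\langle\mathbf 1,\cdot\rangle$ is constant on $P$, Lemma 1 and consistency give:

$(*)$ if $v$ minimizes $\langle t,\ell\rangle$ over $\Gamma(\mathbf 1)$, then $L_{g(v)}$ minimizes $\langle t,\cdot\rangle$ over $P$.

If $\sigma$ had a cycle $S\neq\mathcal Y$, applying $(*)$ to $\pm\mathbf 1_S$ would contradict $\dim P=Q-1$. So $\sigma$ defines a cyclic order, and $\ell(\Gamma(\mathbf 1))$ is defined in its hyperplane by upper bounds on interval sums.

Let $t$ be minimized over $P$ exactly on a facet, and let $v$ be as in $(*)$. By duality, $t$ is a multiple of $\mathbf 1$ minus a positive combination of vectors $\mathbf 1_J$, where each $J$ is a nonempty proper interval such that $v$ maximizes $\langle\mathbf 1_J,\ell\rangle$ over $\Gamma(\mathbf 1)$. By $(*)$, $L_{g(v)}$ maximizes all these interval sums over $P$. The facet is thus the intersection of the corresponding proper faces, so it is one of them. ∎

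The polytope $P_n$ satisfies the condition, because singletons and their complements are cyclic intervals. The construction yields the margins
$$c_{y,y+j}=j\,\frac{Q-n}{Q}-\min(j-1,\,Q-n),\qquad1\le j\le Q.\tag{3}$$

### 3.2 Size of the consistent ensembles

Set $a=6^9$ and $C=2a$. No attempt has been made to optimize these constants. Our main result is the following.

**Theorem 1.** *For a ranking problem with $r\ge1$ jumps, the smallest size $N^*$ of a Fisher consistent ensemble of hinge M-SVMs satisfies*
$$\frac{r}{C\ln Q}\ \le\ N^*\ \le\ r .$$
*More precisely, if $N<r/(C\ln Q)$, there are $p^+,p^-\in U_Q$, each with distinct positive coordinates, such that $\Gamma^{(j)}(p^+)=\Gamma^{(j)}(p^-)$ for every $j$, although their sets of $n$ most probable categories differ for some jump $n$.*

The lower bound is obtained by breaking ties at random. Let $b_1,b_2,\dots$ be independent and uniform on $\{0,1\}^Q$. For a given machine, set
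$$\Gamma_0=\Gamma(\mathbf 1),\qquad\Gamma_s=\operatorname*{argmin}_{v\in\Gamma_{s-1}}\ \langle b_s,\ell(v)\rangle .$$
By Lemma 1, $\Gamma_s=\Gamma(\mathbf 1+\epsilon_1b_1+\dots+\epsilon_sb_s)$ when the $\epsilon_k>0$ are chosen successively small enough.

We say that the machine *compares at time $s$* if $\ell$ is not constant on $\Gamma_s$ and all its variations on $\Gamma_s$ are multiples of a single vector $e_i-e_j$. For large $s$, some pair of categories is still tied with probability about $\binom Q22^{-s}$. We shall see that one machine notices only a fraction $O(\ln Q/Q)$ of these ties.

A partition of an ordered set is *noncrossing* if there are no $z_1<z_2<z_3<z_4$ with $z_1,z_3$ in one block and $z_2,z_4$ in another.

**Definition 4 (noncrossing process).** Let $Z$ be a finite ordered set whose elements carry distinct labels $u_z\in\{0,1\}^Q$. A *noncrossing process* on $Z$ is a sequence of noncrossing partitions $\Pi_0=\{Z\},\Pi_1,\dots$ such that, for $s\ge1$:

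- $\Pi_s$ depends only on $b_1,\dots,b_s$ and refines $\Pi_{s-1}$;
- the parity of $\langle b_s,u_z\rangle$ is constant on each block of $\Pi_s$.

The process is *alive at time $s$* if some block of $\Pi_s$ has at least two elements.

Two lemmas lead to Theorem 1. The first bounds the lifetime of these processes, and the second reduces every hinge M-SVM to them.

**Lemma 2.** *A noncrossing process on $Z$ is alive at time $s$ with probability at most $2^{-s-1}a\,|Z|\ln|Z|$.*

*Proof.* Let $\delta_m=\min(1,a/m)$ and $\Phi(n)=n\sum_{m=2}^n\delta_m$. Then $\Phi(n)=n(n-1)$ for $n\le a$, and $2\le\Phi(n)\le an\ln n$ for $n\ge2$. By Markov's inequality, it suffices to prove that $\mathbb E\sum_{B\in\Pi_s}\Phi(|B|)$ is at least halved at each step.

Condition on $b_1,\dots,b_{s-1}$. Fix a block of $\Pi_{s-1}$, of size $n$, and let $\Pi$ be the partition that $\Pi_s$ induces on it. We show that
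$$2\,\mathbb E\sum_{B\in\Pi}\Phi(|B|)\le\Phi(n).\tag{4}$$
The signs $\sigma_z=(-1)^{\langle b_s,u_z\rangle}$ are constant on the blocks of $\Pi$. Since the labels are distinct, $\mathbb E[\sigma_z\sigma_{z'}]=0$ for $z\ne z'$.

If $n\le a$, the sum in (4) counts the ordered pairs of distinct elements that share a block. Each pair does so with probability at most $1/2$, which gives (4).

Now let $n>a$. For $2\le m\le n$, let $\nu_m$ be the number of elements lying in blocks of size at least $m$, so that
$$\sum_{B\in\Pi}\Phi(|B|)=\sum_{m=2}^n\delta_m\nu_m .$$
Fix $m$ and call these blocks large. There are at most $n/m$ of them. Read their elements from left to right. Since $\Pi$ is noncrossing, every change of block either enters a block for the first time or leaves one for the last time. Hence there are at most $2n/m$ changes. (This is the elementary bound of Davenport and Schinzel [2].)

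Let $l=\lceil m^{2/3}\rceil\le n$. Cut the $n$ elements into at most $2n/l$ consecutive segments $J$ of size at most $l$. At most $2n/m$ segments meet two large blocks. In any other segment, the elements of large blocks have the same sign, so there are at most $\frac12\big(|J|+|\sum_{z\in J}\sigma_z|\big)$ of them. Therefore
$$2\nu_m\le n+\frac{2nl}{m}+\sum_J\Big|\sum_{z\in J}\sigma_z\Big| .$$
Each absolute value has expectation at most $\sqrt l$. As $m^{2/3}\le l\le2m^{2/3}$, we get
$$2\,\mathbb E\nu_m\le n+6nm^{-1/3}.\tag{5}$$

If $m>3n/4$, then $\nu_m=0$ unless the sum of the $n$ signs exceeds $n/2$ in absolute value. This has probability at most $4/n$, since the sum has second moment $n$. So for these $m$,
$$2\,\mathbb E\nu_m\le8\le n/2.\tag{6}$$
There are at least $n/4$ such values of $m$, and each has $\delta_m\ge a/n$. Furthermore,
$$\sum_{m\ge2}\delta_mm^{-1/3}\le\int_0^ax^{-1/3}dx+a\int_a^\infty x^{-4/3}dx=\frac92a^{2/3}.$$
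Using (5) for $m\le3n/4$ and (6) for the other values, we obtain
$$2\,\mathbb E\sum_{B\in\Pi}\Phi(|B|)\le\Phi(n)+27na^{2/3}-\frac{na}8=\Phi(n),$$
because $a^{1/3}=216$. ∎

**Lemma 3.** *A hinge M-SVM compares at time $s\ge1$ with probability at most $2^{-s}aQ\ln Q$.*

*Proof.* We construct noncrossing processes on fixed sets $Z$, with $|Z|\ge2$ and $\sum_Z(|Z|-1)\le Q-1$, such that one of them is alive whenever the machine compares. Then $|Z|\le Q$ and $\sum_Z|Z|\le2Q$, and Lemma 2 gives the result.

The function $\sum_y\ell_y$ is constant on $\Gamma_0$, so each of its convex terms is affine there. In particular, $\ell$ is affine on $\Gamma_0$ and every $\Gamma_s$ is a face of $\Gamma_0$. We call *directions* of $\Gamma_s$ the vectors parallel to its affine hull.

*Relative machines.* The loss is invariant under the addition of multiples of $\mathbf 1$, so we work in $\mathbb R^Q$ and replace $\Gamma_s$ by $\Gamma_s+\mathbb R\mathbf 1$.

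*Step 1: the faces.* Let $v^\circ$ be in the relative interior of $\Gamma_0$. An affine function that is nonnegative on $\Gamma_0$ and vanishes at $v^\circ$ vanishes on all of $\Gamma_0$. In each maximum of Definition 1, select an index attaining it at $v^\circ$. This index then attains it throughout $\Gamma_0$.

The polyhedron on which all the selected indices attain their maxima is defined by bounds on differences $v_k-v_l$. The function $\sum_y\ell_y$ is affine on it, so $\Gamma_0$, and hence $\Gamma_s$, is one of its faces. The directions of $\Gamma_s$ are therefore the vectors that are constant on the blocks of some partition of $\mathcal Y$. Let $\mathcal A_s$ be the Boolean algebra generated by these blocks. Note that $\mathcal A_s\subset\mathcal A_{s-1}$.

Choose subgradients of the $\ell_y$ at $v^\circ$ that sum to zero. They are the rows of a matrix $\Lambda$ such that
$$(\Lambda v)_y=\sum_{k\ne y}\alpha_{yk}(v_k-v_y),\qquad\alpha_{yk}\ge0,\qquad\mathbf 1^T\Lambda=0 .$$
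By the observation on affine functions, $\ell(v)=\ell(v^\circ)+\Lambda(v-v^\circ)$ on $\Gamma_0$. Consequently,
$$\langle b_s,\Lambda\mathbf 1_A\rangle=0\quad\text{for all }A\in\mathcal A_s.\tag{7}$$

Draw an arc from $y$ (its tail) to $k$ when $\alpha_{yk}>0$. The identity $\mathbf 1^T\Lambda=0$ says that $\alpha$ is a circulation. Call $A\subset\mathcal Y$ an *$(i,j)$-gate* if some arc enters $A$, all arcs entering $A$ have tail $i$, and all arcs leaving $A$ have tail $j$. The coordinate $(\Lambda\mathbf 1_A)_y$ equals $\sum_{k\in A}\alpha_{yk}$ for $y\notin A$ and $-\sum_{k\notin A}\alpha_{yk}$ for $y\in A$. So $A$ is an $(i,j)$-gate if and only if $\Lambda\mathbf 1_A$ is a positive multiple of $e_i-e_j$. Since the $\mathbf 1_A$ with $A\in\mathcal A_s$ span the directions of $\Gamma_s$, the algebra $\mathcal A_s$ contains a gate whenever the machine compares at time $s$.

*Step 2: the sets $Z$.* Start with each category in a group of its own. As long as some arc joins two different groups, the circulation provides distinct groups $G_1,\dots,G_n$, with $n\ge2$, and for each $k$ an arc from some $z_k\in G_k$ to $G_{k+1}$ (indices modulo $n$). Record the ordered set $Z=(z_1,\dots,z_n)$, with labels $u_z=e_z$, and merge these groups. Each merger removes $|Z|-1$ groups, so $\sum_Z(|Z|-1)\le Q-1$.

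Say that a gate *belongs to* $Z$ if it contains some but not all of $G_1,\dots,G_n$ and is disjoint from the others. A gate splits none of the initial groups. It splits one of the final groups, since an arc enters it. It therefore belongs to the set $Z$ recorded at the first merger that creates a split group.

Suppose that an $(i,j)$-gate belongs to $Z$. The $n$ recorded arcs have distinct tails, so exactly one enters the gate and exactly one leaves it. Hence $i,j\in Z$, and the groups $G_k$ contained in the gate are those for which $z_k$ lies in the cyclic interval $(i,j]$.

*Step 3: the partitions.* Join $i,j\in Z$ by a *chord* at time $s$ if $\mathcal A_s$ contains an $(i,j)$-gate belonging to $Z$. This relation is symmetric, by complementation. For $s\ge1$, let $\Pi_s$ consist of the connected components of the graph of chords. It refines $\Pi_{s-1}$, and $b_s$ is constant on its blocks by (7).

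It remains to check that $\Pi_s$ is noncrossing. Consider two crossing chords $\{i,j\}$ and $\{k,l\}$, with distinct endpoints in the cyclic order $i,k,j,l$. Let $A$ and $A'$ be the corresponding $(i,j)$-gate and $(k,l)$-gate.

- An arc leaving $A\cap A'$ has tail $j$ or $l$. Since $l\notin A$, its tail is $j$.
- An arc entering $A\cap A'$ has tail $i$ or $k$. Since $i\notin A'$, an arc with tail $i$ would enter $A'$, which is impossible. So its tail is $k$.

Thus $A\cap A'\in\mathcal A_s$ is a $(k,j)$-gate belonging to $Z$, and the two chords lie in the same component.

Now suppose that $x,x'$ in one component alternate with $y,y'$ in another. A path of chords from $x$ to $x'$ contains a chord separating $y$ from $y'$. A path from $y$ to $y'$ then contains a chord crossing that one, a contradiction. So we have noncrossing processes, and one of them is alive whenever $\mathcal A_s$ contains a gate.

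*Absolute machines.* Let $J_k$ be the projection of $\Gamma_0$ on the $k$th coordinate. Every term of the loss that involves $v_k$ is affine on $J_k$. On $V\cap\prod_kJ_k$, we can thus write $\ell(v)=\sum_kv_k\lambda_k+\text{constant}$, with $\lambda_k\in\mathbb R^Q$, and $\Gamma_s$ is a face of this polyhedron.

Let $F_s\subset F_{s-1}$ be the set of coordinates that vary on $\Gamma_s$. The directions of $\Gamma_s$ are spanned by the $e_k-e_l$ with $k,l\in F_s$. Hence
$$\langle b_s,\lambda_k\rangle=\langle b_s,\lambda_l\rangle\quad\text{for all }k,l\in F_s,\tag{8}$$
and if the machine compares, then $\lambda_k\ne\lambda_l$ for some $k,l\in F_s$.

Apply to all the entries of the $\lambda_k$ a $\mathbb Q$-linear map that sends distinct entries to distinct integers. This preserves both properties, so we may assume that $\lambda_k\in\mathbb Z^Q$.

For $\rho=0,1,\dots$, partition the set $\{\lambda_1,\dots,\lambda_Q\}$ into classes modulo $2^\rho$. Whenever a class, with representative $\lambda$, splits into several classes modulo $2^{\rho+1}$, record the set $Z$ of these subclasses, in any order. A subclass $z$ consists of vectors congruent to $\lambda+2^\rho u_z$ modulo $2^{\rho+1}$, which defines distinct labels $u_z\in\{0,1\}^Q$. The number of classes grows from $1$ to at most $Q$, so $\sum_Z(|Z|-1)\le Q-1$.

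For $s\ge1$, let $\Pi_s$ gather in one block the subclasses containing some $\lambda_k$ with $k\in F_s$, the others being singletons. These partitions are noncrossing, each refines the previous one, and the parity condition follows from (8). Any two distinct vectors $\lambda_k,\lambda_l$ lie in different elements of some $Z$. So one of the processes is alive whenever the machine compares. ∎

We can now prove the theorem.

*Proof of Theorem 1. Upper bound.* For each $n\in I$, take the CS machine with margins (3) and the map $\xi^{(n)}:V\to P_n$ of Proposition 1. By (1), the vector
$$\sum_{n\in I}(w_{n+1}-w_n)\,\xi^{(n)}(v^{(n)})$$
is a convex combination of the $L_\pi$. If every $v^{(n)}$ is a minimizer for $p$, then by (2) this vector minimizes $\langle p,\cdot\rangle$ over $P$. Any $\pi$ with positive coefficient is then optimal.

*Lower bound.* Attach to each category $y$ the word formed by the $y$th coordinates of $b_1,\dots,b_s$. For $i<j$, let $\mathcal E_{ij}$ be the event that both of the following hold:

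- $b_1,\dots,b_s$ span the hyperplane $\{t\in\mathbb R^Q:t_i=t_j\}$;
- in decreasing lexicographic order of the words, $i$ and $j$ share the positions $n$ and $n+1$ for some $n\in I$.

These events are pairwise disjoint. The words of $i$ and $j$ coincide with probability $2^{-s}$. Given that they do, their common word and the $Q-2$ others are independent and uniform. The spanning condition then has a probability $\theta_s$ that tends to $1$. It is symmetric in these $Q-1$ words and forces them to be distinct, so that conditionally on it the rank of the common word is uniform. Therefore
$$\mathbb P\Big(\bigcup_{i<j}\mathcal E_{ij}\Big)=\binom Q2\,2^{-s}\,\theta_s\,\frac r{Q-1}=2^{-s}\,\theta_s\,\frac{rQ}2 .$$

Suppose that $N<r/(2a\ln Q)$. For large $s$, this probability exceeds $N2^{-s}aQ\ln Q$. By Lemma 3, there is an outcome in some $\mathcal E_{ij}$ for which no machine compares at time $s$. For each machine, the variations of $\ell$ on $\Gamma_s$ are orthogonal to $b_1,\dots,b_s$, hence multiples of $e_i-e_j$. Since the machine does not compare, $\ell$ is constant on $\Gamma_s$.

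Choose $\epsilon_1,\dots,\epsilon_s>0$ successively small enough that $p=\mathbf 1+\sum_k\epsilon_kb_k$ orders the categories as their words do, and that $\Gamma(p)=\Gamma_s$ for all the machines. Let $p^\pm=p\pm\epsilon(e_i-e_j)$. For small $\epsilon>0$, Lemma 1 gives $\Gamma(p^+)=\Gamma_s=\Gamma(p^-)$ for every machine. However, the $n$ most probable categories include $i$ but not $j$ under $p^+$, and $j$ but not $i$ under $p^-$. As $n\in I$, no ranking is optimal for both. Normalizing $p^+$ and $p^-$ completes the proof. ∎

## 4 Application to the class posterior probabilities

Call a combiner $g:V^N\to U_Q$ *order-preserving* if $p_i>p_j$ implies $g_i>g_j$ whenever its arguments are minimizers for $p$. This is much weaker than estimating $p$ exactly. Theorem 1 with $r=Q-1$ gives the following.

**Corollary 1.** *An ensemble of hinge M-SVMs that admits an order-preserving combiner contains at least $(Q-1)/(C\ln Q)$ machines.*

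This holds for any post-processing of the outputs, in particular for the softmax and the linear combiners of [7]. Conversely, in the one-versus-one decomposition [9], the proportions of pairwise contests won are order-preserving. Its $\binom Q2$ binary SVMs can be arranged into at most $Q$ matchings, each of which is a relative machine. No ensemble of hinge M-SVMs therefore improves on this decomposition by more than a factor $O(\ln Q)$, whether one counts machines or outputs.

For short lists and relative machines, the dependence on $Q$ disappears.

**Corollary 2.** *If the jumps are $1,\dots,r$, a Fisher consistent ensemble of relative machines contains at least $r/(C\ln(r+1))$ machines.*

*Proof.* Keep only the categories $1,\dots,r+1$, and delete the others from the sets $K$. This yields relative machines on $r+1$ categories, whose losses are bounded above by the original ones. If the ensemble is smaller than stated, Theorem 1 provides $p^+$ and $p^-$ with common minimizers. Extend $p^\pm$ by zeros. Extend the minimizers by sufficiently negative coordinates, and recentre them. The deleted terms are then inactive, so we obtain common minimizers of the original risks for two distributions with no common optimal ranking. ∎

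The fourth machine combined in [7], the M-SVM$^2$ [8], has a quadratic loss and behaves differently. The next computation is an elementary analogue of those made for other quadratic losses in [18].

**Proposition 2.** *If $p\in U_Q$ is not a vertex, the M-SVM$^2$ has the unique minimizer $v=(Qp-\mathbf 1)/(Q-1)$.*

*Proof.* Set $q=((Q-1)v+\mathbf 1)/Q$. Up to a constant factor, $\ell_y(v)$ is the minimum of $\sum_{k\ne y}\xi_k^2+(\sum_{k\ne y}\xi_k)^2$ subject to $\xi_k\ge q_k$. At $\xi_k=q_k$, the partial derivatives are $2(q_k+1-q_y)$. They are positive for $q$ near $p$, so there the minimum equals $\|q-e_y\|_2^2$. The convex function $\langle p,\ell\rangle$ thus has a strict local minimum at $q=p$. ∎

Table 2 summarizes the numbers of machines.

| Target | Machines | Necessary | Sufficient |
|---|---|---|---|
| Set of the $n$ most probable categories | hinge | $1$ | $1$ |
| Ordered list of the $r$ most probable | relative | $\Omega(r/\ln(r+1))$ | $r$ |
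| Complete ranking | hinge | $\Omega(Q/\ln Q)$ | $Q-1$ |
| Posterior probabilities | M-SVM$^2$ | $1$ | $1$ |

**Table 2.** Size of the Fisher consistent ensembles

## 5 Conclusions and open questions

Up to a logarithmic factor, ranking with hinge M-SVMs takes one machine per jump of the cost. Neither tuning the margins, nor adding slack variables, nor increasing the capacity of the combiner avoids this. The obstruction comes from the form of the constraints of good classification, since an unrestricted piecewise linear loss can rank with $Q$ outputs [6].

We do not know whether the factor $\ln Q$ can be removed, or whether the lower bound extends to machines with slack rescaling, which Definition 1 does not cover. With our constant, the bound is informative only asymptotically. It also concerns exact consistency, and the smallest excess risk attainable with a given number of machines remains to be determined.
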